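\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}{Example}

\newcommand{\rt}[1]{\overrightarrow{#1}}
\newcommand{\lt}[1]{\overleftarrow{#1}}
\newcommand{\val}[1]{\,\underline{#1}\,}
\newcommand{\Lrel}{\mathord{\lhd}}
\newcommand{\Rrel}{\mathord{\rhd}}
\newcommand{\Lend}{\mathord{\vdash}}
\newcommand{\Rend}{\mathord{\dashv}}
\newcommand{\rul}[1]{\medskip\noindent\textbf{#1:}\quad}

\title{Embedding Decidable Word Problems over Strings into\\
Finite Convergent Systems Modulo One Commutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite convergent string rewriting system decides the word problem of every finitely generated submonoid of the monoid it presents, but it is not known whether every decidable word problem arises in this way. This paper shows that every one does once a single commutation $ab\approx ba$ between two auxiliary letters is built in. More precisely, a finitely generated monoid has a decidable word problem if and only if it is a submonoid of a monoid presented by a finite unconditional string rewriting system that is terminating and confluent modulo $ab\approx ba$. Both properties hold on all strings and under all strategies. It follows that the word problem of a conditional equational theory over strings is decidable exactly when such a system over an extended alphabet decides it. The question without any built-in equation remains open.
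\end{abstract}

\section{Introduction}
Equations over strings are the usual way of describing monoids and groups, and rewriting is the usual way of computing with them. If the equations can be turned into a finite convergent string rewriting system, then two strings are equal exactly when they have the same normal form~\cite{BookOtto}. Completion procedures search for such a system. The superposition calculus of Kim~\cite{Kim} extends this approach to conditional equations over strings, and decides their word problem whenever they can be finitely saturated.

It is natural to ask how much of decidability is explained by finite convergent systems. For example, the equation $xyx\approx yxy$ has no equivalent finite convergent system over $\{x,y\}$, but it has one after a new letter for $xy$ is added~\cite{KapurNarendran}. Such abbreviations are not always enough. Squier~\cite{Squier} found finitely presented monoids with decidable word problem that have no finite convergent presentation on any generating set. The remaining possibility is to let the new letters denote new elements. This leads to the \emph{embedding problem}, which goes back to the work of Bauer~\cite{Bauer81,Bauer85} (see also~\cite{OttoKobayashi}): does every finitely generated monoid with decidable word problem embed into a monoid with a finite convergent presentation? Positive answers are known for rewriting in two phases~\cite{Bauer85} and for conditional rewriting~\cite{Deiss}.

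This paper gives a positive answer for unconditional rewriting, with no phases and no strategy, modulo one commutation of two letters:
\begin{quote}
\emph{A finitely generated monoid has a decidable word problem if and only if it embeds into a monoid presented by a finite string rewriting system that is convergent modulo $ab\approx ba$} (Theorem~\ref{thm:main}).
\end{quote}
The embedding preserves the identity. Built-in commutativity is one of the extensions proposed in~\cite{Kim}, and the theorem shows that its smallest instance already reaches all decidable word problems. The embedding problem with no commutation at all is not solved here.

The main obstacle is confluence. Suppose that an element $m$ is stored between brackets, and that a rule for the factor $]\,[$ starts a machine which multiplies two neighbors. In a product $[m_1][m_2][m_3]$, two machines then compete for $m_2$. The two outcomes agree because multiplication is associative. However, the conflict occurs in a short factor of the string, and confluence must also hold for that factor alone, where neither machine has its input.

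The proposed system stores $m$ in a \emph{cell} $\langle a^nb\rangle$, where $n$ is the number of $m$. Its basic rules are roughly as follows:
\[
\rt{x}\,\langle\,b\;\to\;\langle\,P_x
\qquad\text{and}\qquad
b\,\rangle\,\lt{y}\;\to\;P'_y\,\rangle ,
\]
where $P_x$ and $P'_y$ start machines that multiply by $x$ on the left and by $y$ on the right. Intuitively, the letter $b$ is a token that is present at both ends of the cell, because it commutes with $a$. Both rules consume the token, so their conflict $\rt{x}\langle a^nb\rangle\lt{y}$ contains the whole cell. Both machines can therefore run to the end, and the conflict is resolved by $(xm)y=x(my)$.

Two further devices complete the construction. First, neighboring cells are never multiplied directly. Both are emptied into a new cell created between them, so every conflict can be resolved without reading a second cell. Second, this step can be withdrawn, which allows the cell of the identity to vanish. Section~\ref{sec:cells} gives the rules, Sections~\ref{sec:termination} and~\ref{sec:confluence} prove convergence, and Section~\ref{sec:embedding} derives the embedding and its consequences for conditional equational theories.

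\section{Preliminaries}
Basic notions of string rewriting can be found in~\cite{BookOtto}. The empty string is denoted by $\lambda$. An \emph{embedding} of monoids is an injective homomorphism that preserves the identity.

Let $\Gamma$ be a finite alphabet containing the letters $a$ and $b$. We write $\sim$ for the congruence on $\Gamma^*$ generated by $ab\approx ba$. The letters other than $a$ and $b$ are \emph{solid}. The solid letters of a string cut it into possibly empty factors over $\{a,b\}$, called its \emph{gaps}. The $\sim$-class of a string is determined by its sequence of solid letters and by the numbers of $a$'s and $b$'s in each gap. In particular, every class is finite.

Given a set $R$ of rules $l\to r$ over $\Gamma^*$, we write $u\Rightarrow v$ if $u\sim u_1lu_2$ and $v\sim u_1ru_2$ for some rule $l\to r$ in $R$. We regard $\Rightarrow$ as a relation on $\sim$-classes, and note that it is compatible with concatenation. We say that $R$ is \emph{convergent modulo $ab\approx ba$} if $\Rightarrow$ is terminating and confluent. By Newman's lemma, a terminating relation is confluent if any two steps from the same element are joinable. The monoid \emph{presented} by $R$ is the quotient of $\Gamma^*$ by the congruence generated by $R$ and $ab\approx ba$. If $R$ is finite and convergent modulo $ab\approx ba$, then each element of this monoid contains exactly one irreducible $\sim$-class, its \emph{normal form}, and normal forms are computable.

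We use the theorem of Davis~\cite{Davis} that a total computable function can be computed by a machine that halts from every configuration, in the following form. Let $\Delta$ be a finite alphabet and let $F:\mathbb{N}\to\Delta^+$ be total and computable. Then there is a deterministic one-tape Turing machine with two properties. First, when started on the blank immediately after $1^n$, it stops in its final state on the first letter of $F(n)$, with the rest of the tape blank. Second, it stops when started in any state on any tape with finitely many nonblank squares.\footnote{The input and output conventions do not matter. One keeps the input on a separate track and simulates an ordinary machine for $F$ in sweeps, with a binary step counter on a third track. If the counter overflows, the space runs out, or the simulated configuration is ill-formed, one adds a tape square and restarts from the input. An ill-formed input stops the machine.}

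\section{Rewriting with Cells}\label{sec:cells}
In Sections~\ref{sec:cells}--\ref{sec:confluence}, $M$ is an infinite monoid with a finite generating set $\Sigma$ and a decidable word problem. Let $w_0=\lambda,w_1,w_2,\ldots$ be the length-lexicographically least representatives of the elements of $M$ in increasing order, and let $m_k$ be the element represented by $w_k$. Then $k\mapsto m_k$ is a bijection from $\mathbb{N}$ to $M$ with $m_0=1$. The string $w_k$ and the indices of $xm_k$ and $m_kx$, for $x\in\Sigma$, are computable from $k$.

\subsection{Cells and Routines}
Besides $a$, $b$, and a letter $0$, we use the following \emph{basic letters}.
\begin{itemize}
\item The \emph{left brackets} $[$, $\langle$, $\Lrel$ and the \emph{right brackets} $]$, $\rangle$, $\Rrel$, together with a \emph{marked} copy $\gamma^\bullet$ of each of these six letters $\gamma$. We put $(\gamma^\bullet)^\bullet:=\gamma$. The marked copies also count as left or right brackets.
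\item The \emph{messages} $\rt{x}$ and $\lt{x}$ for $x\in\Sigma$, and the \emph{end marks} $\rt{\#}$ and $\lt{\#}$. For $w=x_1\cdots x_k$, we write $\rt{w}:=\rt{x_1}\cdots\rt{x_k}$.
\item The \emph{signals} $\rt{s}$ and $\lt{s}$, and the \emph{erasers} $\rt{e}$ and $\lt{e}$.
\end{itemize}
Roughly speaking, $[$ is a finished end of a cell, $\langle$ is an end that accepts messages, and $\Lrel$ is the end through which a cell is about to be emptied. The \emph{mirror image} of a string is obtained by reversing it and turning all its brackets and arrows around.

\begin{defn}\label{defn:cell}
(i) A \emph{cell} is a string $\alpha\,a^nb\,\beta$, where $\alpha$ is a left bracket, $\beta$ is a right bracket, and $n\geq0$.\\
(ii) A pair of brackets is \emph{proper} if it has one of the forms $(\alpha,\beta)$, $(\Lrel,\beta^\bullet)$, or $(\alpha^\bullet,\Rrel)$, where $\alpha$ is $[$ or $\langle$, and $\beta$ is $]$ or $\rangle$.\\
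(iii) Let $d_0,d_1,\ldots$ be distinct objects outside $M$, called \emph{dummy values}. The \emph{value} of a cell $\alpha\,a^nb\,\beta$ is
\[
\begin{array}{ll}
m_k&\text{if $(\alpha,\beta)$ is proper and $n=2k$,}\\
d_k&\text{if $(\alpha,\beta)$ is proper and $n=2k+1$,}\\
d_n&\text{if $(\alpha,\beta)$ is not proper.}
\end{array}
\]
We denote by $\alpha\val{v}\beta$ the unique cell with brackets $\alpha,\beta$ and value $v$. It exists if $v$ is a dummy value or $(\alpha,\beta)$ is proper. We put $xd_k=d_kx=d_k$ for $x\in\Sigma$.
\end{defn}

Dummy values never occur when elements of $M$ are multiplied. They are needed because confluence has to hold on all strings (see Example~\ref{ex:dummy}). For every right bracket $\beta$, the pairs $(\,\langle\,,\beta)$, $(\,[\,,\beta)$, and $(\Lrel,\beta^\bullet)$ are either all proper or all improper. Hence
\begin{equation}\label{eq:value}
\langle\,a^nb\,\beta,\qquad [\,a^nb\,\beta,\qquad \Lrel\,a^nb\,\beta^\bullet\qquad\text{have the same value.}
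\end{equation}

Next, we turn Turing machines into rules. We use the familiar encoding with separate copies of the tape alphabet on the two sides of the head (cf.~\cite{BauerOtto,BookOtto}).

\begin{defn}\label{defn:routine}
Let $\Delta$ be a set of basic letters, and let a total computable function $F_\beta:\mathbb{N}\to\Delta^+$ be given for each right bracket $\beta$. Choose machines for these functions as in Section~2, with start states $q_\beta$, blank $B$, and state sets that are disjoint except for a common final state $h$ having no transitions. The \emph{routine} for $(F_\beta)$ with \emph{output alphabet} $\Delta$ has the following new letters: a \emph{scanner} $\rt{Q}$; the \emph{left letters} $\Lend$ and $y_L$ and the \emph{right letters} $\Rend$ and $y_R$, for each tape symbol $y$; and the \emph{heads}, which are the states and letters $o_y$ for $y\in\Delta$. Its \emph{scan rules} are
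\[
\rt{Q}\,a\to 1_L\,\rt{Q},\qquad \rt{Q}\,\beta\to q_\beta\,\Rend\,\beta .
\]
Its \emph{head rules} are
\[
\begin{array}{ll}
q\,y_R\to z_L\,q' & \text{for a transition $(q,y)\mapsto(q',z,\text{right})$,}\\[2pt]
t_L\,q\,y_R\to q'\,t_R\,z_R,\quad \Lend\,q\,y_R\to\Lend\,q'\,B_R\,z_R
 & \text{for a transition $(q,y)\mapsto(q',z,\text{left})$ and all $t$,}\\[2pt]
q\,\Rend\to q\,B_R\,\Rend & \text{for a state $q\neq h$,}
\end{array}
\]
together with the following rules for $y,z\in\Delta$, which write the output:
\[
B_L\,h\to h,\qquad \Lend\,h\,y_R\to o_y,\qquad o_y\,z_R\to y\,o_z,\qquad o_y\,B_R\to o_y,\qquad o_y\,\Rend\to y .
\]
The \emph{start string} of the routine is $P:=\Lend\,\rt{Q}$.
\end{defn}

The scanner copies $a^n$ to the tape, the appropriate machine runs, and its result is written out. Therefore,
\begin{equation}\label{eq:routine}
P\,a^n\,\beta\;\Rightarrow^+\;F_\beta(n)\,\beta .
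\end{equation}

We need two kinds of routines. Different routines have disjoint sets of new letters.
\begin{itemize}
\item For each $x\in\Sigma$, the \emph{absorption routine} has start string $P_x$ and output alphabet $\{a,b\}$. If $v$ is the value of $\langle\,a^nb\,\beta$, then $F_\beta(n)$ is defined by $\langle\,F_\beta(n)\,\beta=\langle\val{xv}\beta$.
\item For each unmarked left bracket $\alpha$, the \emph{inspection routine} has start string $P_\alpha$. Its output alphabet consists of $a$, $b$, the erasers, and the messages. Let $v$ be the value of $\alpha^\bullet a^nb\,\beta$. If $v$ is a dummy value, then $F_\beta(n)$ is defined by $\alpha\,F_\beta(n)\,\beta=\alpha\val{v}\beta$. If $v=m_k$, then $F_\beta(n):=\lt{e}\,\rt{w_k}\,\rt{e}$.
\end{itemize}
All these functions are total and computable, and their values are nonempty strings.

\subsection{Rewrite Rules}
The system $R_M$ contains the rules of the above routines and the following rules.

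\rul{Absorption} $\rt{x}\,\langle\,b\;\to\;\langle\,P_x$ \quad if $x\in\Sigma$.

\rul{Closure} $\rt{\#}\,\langle\,b\;\to\;[\,b$.

\rul{Junction} $b\,]\,[\,b\;\to\;\lt{s}\,b\,\Rrel\;\langle\,b\,\rangle\;\Lrel\,b\,\rt{s}$.

\rul{Withdrawal} $[\,b\,\rangle\,\Lrel\,b\;\to\;[\,b\,\rt{s}$.

\rul{Inspection} $\alpha^\bullet\,b\;\to\;\alpha\,P_\alpha$ \quad if $\alpha$ is an unmarked left bracket.

\rul{Unit} $[\,b\,]\;\to\;\lambda$.

\rul{Erasure} $[\,\lt{e}\;\to\;\rt{\#}$, \qquad $\langle\,\lt{e}\;\to\;\lambda$, \qquad $\Lrel\,\lt{e}\;\to\;\lambda$.

\rul{Transport} $\rt{s}\,a\;\to\;a\,\rt{s}$, \qquad $\rt{s}\,\beta\;\to\;\beta^\bullet$ \quad if $\beta$ is a right bracket.

\rul{Cancellation} $X\,\rt{s}\,\rt{s}\;\to\;X$ \quad if $X$ is $b$ or a scanner $\rt{Q}$.

\medskip
The system also contains the \emph{mirrored} version of all these rules and routines. To obtain it, carry out the same construction for the opposite monoid of $M$, with the same numbering $m_k$ and the reversed strings $w_k$, and take mirror images. The mirrored routines have new letters of their own. Their scanners are written $\lt{Q}$, and the mirror image of a left letter counts as a right letter and vice versa. Thus, mirrored Absorption applies to $b\,\rangle\,\lt{x}$ and multiplies the value by $x$ on the right. Junction and Unit are their own mirror images.

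Finally, call $XY$ a \emph{clash} if $X$ is $b$, $\rt{s}$, or a scanner $\rt{Q}$, and $Y$ is $b$, $\lt{s}$, or a scanner $\lt{Q}$. The last rules of $R_M$ are as follows.

\rul{Zero} $XY\to0$ \quad if $XY$ is a clash; \qquad $0z\to0$ and $z0\to0$ \quad for every letter $z$.

\medskip
The system $R_M$ is finite. Every statement below has a mirrored version, which holds by symmetry.

\begin{exam}
Let $M$ be the infinite cyclic group with $\Sigma=\{x,y\}$, $y=x^{-1}$, $w_1=x$, and $w_2=y$. The product of the cells for $x$ and $y$ is reduced as follows:\\
1: $[\,a^2b\,]\,[\,a^4b\,]$\\
2: $[\,a^2\,\lt{s}\,b\,\Rrel\,\langle\,b\,\rangle\,\Lrel\,b\,\rt{s}\,a^4\,]$ \ (Junction)\\
3: $[^\bullet\,a^2b\,\Rrel\,\langle\,b\,\rangle\,\Lrel\,a^4b\,]^\bullet$ \ (Transport)\\
4: $[\,\lt{e}\,\rt{x}\,\rt{e}\,\Rrel\,\langle\,b\,\rangle\,\Lrel\,\lt{e}\,\lt{y}\,\rt{e}\,]$ \ (Inspection at both ends)\\
5: $\rt{\#}\,\rt{x}\,\langle\,b\,\rangle\,\lt{y}\,\lt{\#}$ \ (Erasure)\\
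6: $\rt{\#}\,\langle\,a^2b\,\rangle\,\lt{y}\,\lt{\#}$ \ (Absorption of $x$)\\
7: $\rt{\#}\,\langle\,b\,\rangle\,\lt{\#}$ \ (Absorption of $y$)\\
8: $[\,b\,]$ \ (Closure at both ends)\\
9: $\lambda$ \ (Unit)
\end{exam}

\begin{exam}\label{ex:dummy}
In the string $b\,]\,[\,a^3b\,]^\bullet$, the last bracket is marked although no Junction has taken place, and the cell has value $d_3$. Let $u:=\lt{s}\,b\,\Rrel\,\langle\,b\,\rangle$. Junction followed by Transport gives the irreducible string $u\,\Lrel\,a^3b\,]$. If we apply Inspection first, we obtain:\\
1: $b\,]\,[\,a^7b\,]$ \ (Inspection; the value is still $d_3$)\\
2: $u\,\Lrel\,a^7b\,]^\bullet$ \ (Junction and Transport)\\
3: $u\,\Lrel\,a^3b\,]$ \ (Inspection)\\
Note that confluence would fail if the first Inspection rejected the cell by writing $0$.
\end{exam}

\subsection{Simulation Properties}
By a \emph{left rule} we mean an unmirrored Absorption, Closure, Junction, Withdrawal, or Inspection rule. Its left-hand side has the form $c\,\alpha\,b$ with $\alpha$ a left bracket. Since $a^nb\sim ba^n$, it applies to every string $c\,\alpha\val{v}\beta$. The mirrored versions are the \emph{right rules}. Junction is both a left rule and a right rule.

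\begin{lem}\label{lem:transfer}
Let $m,m'\in M$, let $\alpha$ be $[$ or $\langle$, and let $\beta$ be $]$ or $\rangle$. Then
\[
\alpha^\bullet\val{m}\Rrel\;\langle\val{m'}\beta\;\Rightarrow^+\;\alpha\val{mm'}\beta
\qquad\text{and}\qquad
\alpha\val{m}\rangle\;\Lrel\val{m'}\beta^\bullet\;\Rightarrow^+\;\alpha\val{mm'}\beta
\]
by reductions that begin with Inspection at the marked bracket.
\end{lem}
\begin{proof}
By symmetry, it suffices to give the first reduction. Let $m=m_k$. By Inspection and~\eqref{eq:routine}, the first cell reduces to $\alpha\,\lt{e}\,\rt{w_k}\,\rt{e}\,\Rrel$. Erasure turns this into $\rt{\#}\,\rt{w_k}$ if $\alpha$ is $[$, and into $\rt{w_k}$ if $\alpha$ is $\langle$. The second cell absorbs the messages of $\rt{w_k}$ from last to first and becomes $\langle\val{mm'}\beta$. If $\alpha$ is $[$, then Closure finishes the reduction.
\end{proof}

\begin{lem}\label{lem:element}
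Let $m\in M$, and let $\beta$ be $]$ or $\rangle$. Then
\[
\begin{array}{lrcl}
\text{(i)}&\rt{x}\,\langle\val{m}\beta&\Rightarrow^+&\langle\val{xm}\beta,\\[2pt]
\text{(ii)}&\rt{\#}\,\langle\val{m}\beta&\Rightarrow^+&[\val{m}\beta,\\[2pt]
\text{(iii)}&b\,]\,[\val{m}\beta&\Rightarrow^+&\lt{s}\,b\,\Rrel\;\langle\val{m}\beta,\\[2pt]
\text{(iv)}&[\,b\,\rangle\,\Lrel\val{m}\beta^\bullet&\Rightarrow^+&[\val{m}\beta
\end{array}
\]
by reductions that begin with Absorption, Closure, Junction, and Withdrawal, respectively.
\end{lem}
\begin{proof}
Part (i) follows from~\eqref{eq:routine}, and part (ii) from~\eqref{eq:value}. For (iii), apply Junction and transport $\rt{s}$ to $\beta$. By~\eqref{eq:value}, the result is $\lt{s}\,b\,\Rrel\;\langle\val{1}\rangle\;\Lrel\val{m}\beta^\bullet$, and Lemma~\ref{lem:transfer} applies to its two cells. For (iv), apply Withdrawal and transport $\rt{s}$ to $\beta^\bullet$, which removes the mark.
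\end{proof}

In the following lemma, $\beta^\circ$ denotes the unmarked one of $\beta$ and $\beta^\bullet$.

\begin{lem}\label{lem:dummy}
For each left rule with left-hand side $c\,\alpha\,b$, there are a string $c_1$ and an unmarked left bracket $\alpha_1$ such that, for every dummy value $d$ and every right bracket $\beta$,
\[
c\,\alpha\val{d}\beta\;\Rightarrow^+\;c_1\,\alpha_1\val{d}\beta^\circ
\]
by a reduction that begins with this rule. For Inspection, $c=c_1=\lambda$ and $\alpha_1=\alpha^\circ$.
\end{lem}
\begin{proof}
By~\eqref{eq:routine}, Absorption leads to $\langle\val{d}\beta$ and Inspection leads to $\alpha^\circ\val{d}\beta$. By~\eqref{eq:value}, Closure leads to $[\val{d}\beta$. After Transport of $\rt{s}$, again by~\eqref{eq:value}, Junction leads to $\lt{s}\,b\,\Rrel\,\langle\,b\,\rangle\,\Lrel\val{d}\beta^\bullet$ and Withdrawal leads to $[\val{d}\beta^\bullet$. In each case, if the last bracket is marked, then mirrored Inspection and its routine remove the mark without changing the value or the left bracket.
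\end{proof}

\section{Termination}\label{sec:termination}
A string may contain many heads, and their tapes may be incomplete or ill-formed. Each head rule has one head on its left-hand side and at most one on its right-hand side, so we can follow an individual head along a reduction.

\begin{lem}\label{lem:head}
In a reduction that uses no rule with an empty right-hand side, each head takes part in only finitely many steps by head rules.
\end{lem}
\begin{proof}
Define the \emph{zone} of a head as the longest factor that consists of the head, left letters of its routine before it, and right letters of its routine after it. Consider a step that does not involve this head. Its left-hand side contains no letter of the zone, unless it is a Zero rule deleting a letter at an end of the zone. Its right-hand side is nonempty, and no right-hand side in $R_M$ begins with a right letter or ends with a left letter. Therefore, such a step can shorten the zone but cannot change it in any other way.

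It follows that the head simulates an initial part of one run of a Turing machine. This is the run from the configuration written in its first zone, read up to the nearest $\Lend$ and $\Rend$ and padded with blanks. The run is finite, and at most one blank is inserted between two of its moves. Once the head is $h$ or some $o_y$, each of its steps shortens the zone or removes the head.
\end{proof}

\begin{thm}\label{thm:termination}
The system $R_M$ is terminating modulo $ab\approx ba$.
\end{thm}
\begin{proof}
Suppose that there is an infinite reduction. We show in stages that each rule is used only finitely often. After each stage, we discard an initial part of the reduction so that the rules of that stage no longer occur. All quantities below are invariant under $\sim$. Recall that no output alphabet contains a bracket, an end mark, or a signal.

(1) No rule increases the total number of the letters $[$, $[^\bullet$, $]$, $]^\bullet$, $\rt{\#}$, and $\lt{\#}$. Junction and Unit decrease it, so they are used finitely often.

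(2) No remaining rule increases the number of brackets. Withdrawal and Erasure decrease it, so they are used finitely often. From now on, no rule with an empty right-hand side occurs, and Lemma~\ref{lem:head} applies.

(3) No remaining rule increases the number of signals plus the number of marked brackets. Inspection and Cancellation decrease this sum, so they are used finitely often. The same holds for Transport into a bracket, which consumes a signal.

(4) No inspection routine is started any more, so only finitely many heads of inspection routines ever occur. Only these heads write messages. By Lemma~\ref{lem:head}, they write finitely many. End marks are no longer produced. Hence Absorption and Closure are used finitely often.

(5) No scanner is created any more, so finitely many scanners turn into heads. By Lemma~\ref{lem:head}, the head rules are used finitely often.

(6) What remains is Zero, scanning an $a$, and Transport across an $a$. Zero shortens the string, while the other two preserve its length. Scanning decreases the number of $a$'s, which Transport preserves. Finally, Transport decreases the number of pairs of positions with $\rt{s}$ before $a$ or with $a$ before $\lt{s}$. This is the required contradiction.
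\end{proof}

\section{Confluence}\label{sec:confluence}
We first dispose of the strings in which tokens, signals, or scanners run into each other.

\begin{defn}
Let $\pi(u)$ be the string obtained from $u$ by deleting every $a$. We say that $u$ is \emph{bad} if $\pi(u)$ contains $0$ or a clash as a factor. Note that $u\sim v$ implies $\pi(u)=\pi(v)$.
\end{defn}

\begin{lem}\label{lem:bad}
If $u$ is bad, then (i) $u\Rightarrow^*0$, and (ii) every $v$ with $u\Rightarrow v$ is bad.
\end{lem}
\begin{proof}
(i) A string containing $0$ reduces to $0$. Otherwise, $u$ has a factor $Xa^nY$ with $XY$ a clash. We move $X$ next to $Y$ by commutation, Transport, or scanning, and apply Zero.

(ii) This is clear if $u$ contains $0$ or the step uses Zero. Otherwise, the step replaces a nonempty factor $\pi(l)$ of $\pi(u)$ with $\pi(r)$ for some other rule $l\to r$. Each such rule has the following three properties:
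\begin{itemize}
\item $\pi(l)$ contains no clash;
\item if $\pi(l)$ ends with $b$, $\rt{s}$, or a scanner $\rt{Q}$, then $\pi(r)$ ends with a letter of one of these kinds;
\item if $\pi(l)$ begins with $b$, $\lt{s}$, or a scanner $\lt{Q}$, then $\pi(r)$ begins with a letter of one of these kinds.
\end{itemize}
The second property concerns only the left rules, Cancellation, and the rules for $\rt{s}a$ and $\rt{Q}a$, and the third is its mirror image. By the first property, a clash of $\pi(u)$ is either disjoint from the replaced factor or straddles one of its ends. In the former case it survives, and in the latter case there is a clash at the same end of $\pi(r)$.
\end{proof}

\begin{lem}\label{lem:overlap}
Suppose that two different steps apply to a string $u$ that is not bad. Then either they rewrite disjoint factors of some string $u'\sim u$, or both take place in a factor of some $u'\sim u$ that has one of the following forms, up to mirror image.
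\begin{itemize}
\item[(O1)] $X\,\rt{s}\,\rt{s}\,a$ or $X\,\rt{s}\,\rt{s}\,\beta$, with Cancellation and Transport.
\item[(O2)] $b\,]\,[\,b\,]$ or $b\,]\,[\,b\,\rangle\,\Lrel\,b$, with Junction and either Unit or Withdrawal.
\item[(O3)] $l\,a^nb\,\rt{s}\,\rt{s}$, with Cancellation and a rule with left-hand side $lb$. The latter is a left rule or $\lt{s}\,\lt{s}\,b\to b$.
\item[(O4)] $c\,\alpha\val{v}\beta\,c'$, with a left rule for $c\,\alpha\,b$ and a right rule for $b\,\beta\,c'$.
\end{itemize}
\end{lem}
\begin{proof}
No Zero rule applies to $u$. Every other left-hand side has the form $p\,k\,p'$, where $p,p'\in\{\lambda,a,b\}$ and the \emph{core} $k$ begins and ends with a solid letter. A step is determined by its rule and the position of its core. It takes $p$ and $p'$ from the two gaps adjacent to the core.

\emph{Case 1: The cores share no solid letter.} We can arrange the gaps so that the two left-hand sides are disjoint factors, unless both steps take the same letter from the same gap and the gap contains only one copy of it. Suppose that this letter is $a$. Then the gap has $\rt{s}$ or some $\rt{Q}$ on its left, and $\lt{s}$ or some $\lt{Q}$ on its right. Whether or not the gap contains $b$, the string $u$ is bad, a contradiction. So the letter is $b$, and the gap is $a^nb$ up to $\sim$. The left-hand sides ending with $b$ are those of the left rules and $\lt{s}\,\lt{s}\,b$, and those beginning with $b$ are their mirror images. This gives (O3), its mirror image, or (O4).

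\emph{Case 2: The cores share a solid letter.} We go through the kinds of letters, up to mirror image.

A left or right letter of a routine occurs in a left-hand side only next to the head, on its own side. At most one rule applies at a given head, because the machines are deterministic. A scanner $\rt{Q}$ must be followed by $a$, a right bracket, or $\rt{s}\,\rt{s}$, and these possibilities exclude each other. A message, an end mark, or an eraser determines the step together with the adjacent bracket. Hence none of these letters is shared.

A signal $\rt{s}$ can be shared only as the last letter of $X\,\rt{s}\,\rt{s}$ and the first letter of a Transport step. This gives (O1).

A left bracket is followed in each left-hand side by $b$, $\lt{s}$, $\lt{e}$, or some $\lt{Q}$. At a given position these possibilities exclude each other, and the last three determine the step. So assume that the bracket is followed by $b$. A marked bracket then occurs only in Inspection, and $\Lrel$ only in Withdrawal. The bracket $\langle$ is preceded by a message, by $\rt{\#}$, or by $\Rrel$, and this letter determines the step. The bracket $[$ occurs in Junction, Unit, and Withdrawal, of which the last two exclude each other. This gives (O2).
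\end{proof}

\begin{lem}\label{lem:join}
In each of the cases (O1)--(O4), the results of the two steps are joinable.
\end{lem}
\begin{proof}
We first observe that
\begin{equation}\label{eq:signals}
Z\,a^n\,\rt{s}\,\rt{s}\ \text{ and }\ Z\,a^n\ \text{ are joinable if $Z$ is $b$, $b\,\rt{s}$, or a scanner $\rt{Q}$.}
\end{equation}
Indeed, we move $Z$ across $a^n$ in both strings by commutation, Transport, or scanning, and then apply Cancellation once to the first string.

(O1) From $X\,\rt{s}\,\rt{s}\,a$, Cancellation gives $Xa$, while two Transport steps give $Xa\,\rt{s}\,\rt{s}$. These are joinable by~\eqref{eq:signals}. From $X\,\rt{s}\,\rt{s}\,\beta$, both Cancellation and two Transport steps give $X\beta$.

(O2) Unit reduces $b\,]\,[\,b\,]$ to $b\,]$. If we begin with Junction, then Lemma~\ref{lem:element}(iii) with $m=1$, mirrored Withdrawal, and mirrored Cancellation give
\[
b\,]\,[\,b\,]\;\Rightarrow^+\;\lt{s}\,b\,\Rrel\,\langle\,b\,]\;\Rightarrow\;\lt{s}\,\lt{s}\,b\,]\;\Rightarrow\;b\,].
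\]
Next, consider $b\,]\,[\,b\,\rangle\,\Lrel\,b$ and let $t:=\lt{s}\,b\,\Rrel\,\langle\,b\,\rangle\,\Lrel\,b$. If we begin with Junction, then Lemma~\ref{lem:element}(iii) leads to $t$. If we begin with Withdrawal, then we obtain $b\,]\,[\,b\,\rt{s}\Rightarrow t\,\rt{s}\,\rt{s}\Rightarrow t$.

(O3) Let the second rule be $lb\to r$. It gives $r\,a^n\,\rt{s}\,\rt{s}$, while Cancellation followed by this rule gives $r\,a^n$. Since $r$ ends with $b$, $b\,\rt{s}$, or a scanner $\rt{Q}$, these strings are joinable by~\eqref{eq:signals}.

(O4) We distinguish three cases.

(O4.1) Suppose that $v$ is a dummy value. Let $c_1,\alpha_1$ be given by Lemma~\ref{lem:dummy} for the left rule, and let $\beta_1,c_1'$ be given by its mirrored version for the right rule. We claim that both results reduce to $c_1\,\alpha_1\val{v}\beta_1\,c_1'$. Beginning with the left rule, we reach $c_1\,\alpha_1\val{v}\beta^\circ c'$. If $\beta$ is unmarked, then the right rule still applies, and the mirrored lemma gives the claim. If $\beta$ is marked, then the right rule is Inspection, so $c'=c_1'=\lambda$ and $\beta_1=\beta^\circ$, and we are already done. The argument beginning with the right rule is symmetric.

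In the other two cases, $v=m\in M$, and thus $(\alpha,\beta)$ is proper.

(O4.2) Suppose that $\alpha$ is $[$ or $\langle$, and $\beta$ is $]$ or $\rangle$. Then the left rule is Absorption, Closure, or Junction. By Lemma~\ref{lem:element}(i)--(iii), it begins a reduction that replaces $c\,\alpha$ with some $c_1\alpha_1$, multiplies the value on the left by some $g\in M$, and keeps the right bracket. Here, $c_1$, $\alpha_1$, and $g$ depend only on the rule, and $\alpha_1$ is again $[$ or $\langle$. Symmetrically, the right rule begins a reduction that replaces $\beta\,c'$ with some $\beta_1c_1'$ and multiplies the value on the right by some $g'\in M$. Either reduction can follow the other. The two orders give
\[
c_1\,\alpha_1\val{(gm)g'}\beta_1\,c_1'
\qquad\text{and}\qquad
c_1\,\alpha_1\val{g(mg')}\beta_1\,c_1' ,
\]
which are the same string because $M$ is associative.

(O4.3) Up to mirror image, it remains to consider the case where $\alpha$ is $\Lrel$ and $\beta$ is $]^\bullet$ or $\rangle^\bullet$. Then the string is $[\val{1}\rangle\,\Lrel\val{m}\beta$, the left rule is Withdrawal, and the right rule is Inspection. By Lemma~\ref{lem:element}(iv) and Lemma~\ref{lem:transfer}, respectively, both results reduce to $[\val{m}\beta^\circ$.
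\end{proof}

\begin{thm}\label{thm:convergent}
The system $R_M$ is convergent modulo $ab\approx ba$.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:termination} and Newman's lemma, it suffices to join any two steps from a string $u$. If $u$ is bad, then both results reduce to $0$ by Lemma~\ref{lem:bad}. Otherwise, Lemma~\ref{lem:overlap} applies. Steps in disjoint factors commute, and the remaining cases are covered by Lemma~\ref{lem:join}.
\end{proof}

\section{Embedding and Word Problems}\label{sec:embedding}
We can now prove the main result.

\begin{thm}\label{thm:main}
A finitely generated monoid has a decidable word problem if and only if it embeds into a monoid presented by a finite string rewriting system that is convergent modulo $ab\approx ba$.
\end{thm}
\begin{proof}
Given such an embedding, we decide the word problem by substituting fixed strings for the generators and comparing normal forms.

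Conversely, let $M$ be finitely generated with a decidable word problem. We may assume that $M$ is infinite, since we can replace it with $M\times\mathbb{N}$. By Theorem~\ref{thm:convergent}, the finite system $R_M$ is convergent modulo $ab\approx ba$. Let $N$ be the monoid that it presents, and let $\varphi(m)\in N$ be the element represented by the cell $[\val{m}]$.

The Unit rule gives $\varphi(1)=1$. For $m=m_k$ and $m'\in M$, Lemma~\ref{lem:element}(iii), Transport, and Lemma~\ref{lem:transfer} give
\[
[\,a^{2k}b\,]\,[\val{m'}]
\;\Rightarrow^+\;[\,a^{2k}\,\lt{s}\,b\,\Rrel\;\langle\val{m'}]
\;\Rightarrow^+\;[^\bullet\val{m}\Rrel\;\langle\val{m'}]
\;\Rightarrow^+\;[\val{mm'}].
\]
Thus, $\varphi$ is a homomorphism. The normal form of $\varphi(m_0)$ is $\lambda$, and for $k\geq1$ the string $[\,a^{2k}b\,]$ is irreducible. These normal forms are pairwise distinct, so $\varphi$ is injective.
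\end{proof}

In~\cite{Kim}, a \emph{conditional equational theory} $S$ is a set of conditional equations over $\Sigma^*$, and a word problem $u\approx^?v$ is decided by rewriting the goal $u\not\approx v$ and resolving identical sides, provided that $S$ can be finitely saturated. The following corollary shows that a procedure of this form exists in every decidable case, if auxiliary letters and one commutation are allowed.

\begin{cor}\label{cor:conditional}
Let $S$ be a conditional equational theory over $\Sigma^*$. Its word problem is decidable if and only if there is a finite system $R$ over an alphabet extending $\Sigma$, convergent modulo $ab\approx ba$ with $a,b\notin\Sigma$, such that for all $u,v\in\Sigma^*$, we have $S\models u\approx v$ exactly when $u$ and $v$ have the same normal form.
\end{cor}
\begin{proof}
Such a system clearly decides the word problem. Conversely, the equations entailed by $S$ form a congruence on $\Sigma^*$. Apply Theorem~\ref{thm:main} to the quotient monoid, with an alphabet disjoint from $\Sigma$. For each $x\in\Sigma$, add a rule that rewrites $x$ to a string representing $\varphi(x)$. The letters of $\Sigma$ occur nowhere else in the rules, so they cut a string into pieces that the old rules rewrite independently. Each new step removes one such letter and overlaps with no other step. Hence the extended system is terminating and locally confluent. It identifies $u$ and $v$ exactly when $\varphi(u)=\varphi(v)$.
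\end{proof}

The commutation can also be oriented, at the price of finitely many families of rules with one exponent each.

\begin{cor}
Every finitely generated monoid with decidable word problem embeds into a monoid presented by an ordinary convergent string rewriting system consisting of finitely many rules and finitely many families $\{u\,z^n\,v\to u'z^nv'\mid n\geq0\}$, where $z$ is a letter.
\end{cor}
\begin{proof}
Add the rule $ba\to ab$ to the system of Theorem~\ref{thm:main}. For each rule $lb\to r$ of that system, add all rules $l\,a^nb\to r\,a^n$, and for each of its rules $al\to r$, add all rules $a\,b^nl\to b^nr$. The presented monoid is unchanged. Every ordinary rewrite step either sorts a gap or is a step of $\Rightarrow$, so the new system is terminating. A string is irreducible if and only if it has no factor $ba$ and is irreducible for $\Rightarrow$. Each element of the monoid has exactly one such representative, so the new system is confluent.
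\end{proof}

Two features of Theorem~\ref{thm:main} cannot be avoided. First, the embedding cannot be replaced with an isomorphism. Let $R$ be any finite system that is convergent modulo $ab\approx ba$. A rule $l\to r$ applies to a string exactly when the string has a factor obtained from $l$ by adding letters $a,b$ to its first and last gaps and permuting the letters within each gap. This is a regular condition. Therefore, the irreducible strings without a factor $ba$ form a regular set that contains exactly one representative of each element. However, there are finitely presented monoids with decidable word problem that have no such \emph{regular cross-section}~\cite{OKK,CainMaltcev}.

Second, the rules cannot in general be oriented by the length-lexicographic ordering used in~\cite{Kim}. Rules that never increase length compute normal forms in linear space, while decidable word problems can be arbitrarily hard~\cite{BauerOtto}.

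\section{Related Work}
The closest earlier results are those of Bauer and Dei{\ss}. Bauer~\cite{Bauer85} solved decidable word problems using auxiliary symbols and two phases of rewriting, where the normal forms of one system are the inputs of another. Dei{\ss}~\cite{Deiss} embedded every finitely generated monoid with decidable word problem into a monoid with a finite convergent \emph{conditional} presentation. For first-order theories, Dershowitz, Marcus, and Tarlecki~\cite{DMT} used ordered rewriting in a conservative extension. In each of these results, a phase, a condition, or an ordering test controls whether a matching rule may be applied. In Theorem~\ref{thm:main}, a rule may be applied wherever it matches, and matching is a regular condition.

Rewriting modulo commutations of letters is known as \emph{trace rewriting}~\cite{Diekert}. Narendran and Otto~\cite{NarendranOtto} proved that confluence of length-reducing systems is undecidable in the presence of a single commutation, and Lohrey~\cite{Lohrey} extended this to every trace monoid that is neither free nor free commutative. The observation that a commuting letter creates overlaps of unbounded size comes from this line of work. Here it is used to make the overlaps express the associativity of a given monoid. The simulation of Turing machines by convergent string rewriting is also classical~\cite{BauerOtto,BookOtto}. The new ingredients are the Junction rule with its empty middle cell, its withdrawal by signals, and the dummy values.

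Theorem~\ref{thm:main} has the same form as the theorem of Boone and Higman~\cite{BooneHigman}, which characterizes decidability of the word problem by an embedding property. Recent preprints embed every finitely generated group with decidable word problem into a finitely presented simple group~\cite{OpenAI1}, and even into a simple group of type $F_\infty$~\cite{OpenAI2}. These theorems concern finiteness properties and do not assert the existence of a convergent rewriting system.

\section{Conclusion}
This paper has characterized the finitely generated monoids with decidable word problem as the finitely generated submonoids of monoids with a finite convergent presentation modulo $ab\approx ba$. As a consequence, every conditional equational theory over strings with a decidable word problem can be decided by finitely many unconditional rules over an extended alphabet, modulo this one equation. The rules are built from a given decision algorithm. It is not claimed that a completion procedure would find them.

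The main remaining question is whether the commutation can be removed. The proposed system uses it to spread the associativity of $M$ over infinitely many overlaps, whereas an ordinary finite system has only finitely many. It would also be interesting to embed groups into groups in this way, since the constructed monoid has a zero, and to replace the unary cells with an encoding that preserves the complexity of the word problem.

\end{document}
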